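\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{question}{Question}

\newcommand{\dFS}{\dim_{\rm FS}}
\newcommand{\dPD}{\dim_{\rm PD}}
\newcommand{\dRPD}{\dim_{\rm RPD}}
\newcommand{\DFS}{\operatorname{Dim}_{\rm FS}}
\newcommand{\DPD}{\operatorname{Dim}_{\rm PD}}
\newcommand{\ed}{\operatorname{ed}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nest}{\operatorname{nest}}
\newcommand{\E}{\mathbb{E}}

\title{Pushdown Dimension and Entropy Rates under Sparse Edits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far sparse insertions and deletions can hurt or help a pushdown gambler. Both answers are entropy rates. For every sequence $S$, a pushdown gambler that must succeed on all density-zero edits of $S$ does no better than finite-state gamblers: the pushdown dimension of this set of sequences is the block entropy rate of $S$. In the other direction, the infimum of the pushdown dimensions obtainable from $S$ by edits of density below $\epsilon$ tends, as $\epsilon\to0$, to the \emph{nested} entropy rate of $S$, in which blocks may interrupt one another like brackets. The nested rate is also the dimension of $S$, and of the set of its density-zero edits, for randomized pushdown gamblers judged by expected capital. Finally, a sequence is normal if and only if it differs on a set of density zero from a sequence of pushdown dimension 1.
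\end{abstract}

\section{Introduction}

Lutz \cite{lutz} characterized Hausdorff dimension by gambling: a set of sequences has small dimension when one gambler wins quickly on all of its members. Restricting the gambler to a finite automaton gives finite-state dimension \cite{fsd}. For a single sequence $S$, this equals the block entropy rate $H(S)$ \cite{zl,bhv}, so it is unaffected by inserting or deleting a density-zero set of characters.

Doty and Nichols \cite{dn} showed that a gambler with a stack can halve the dimension. Their sequence consists of long strings, each followed by a marker and then by its own reversal. They proved that such markers leave finite-state dimension unchanged. They left open whether the markers matter to pushdown dimension, and asked for further characterizations of resource-bounded dimensions, such as by entropy rates. A stack has since been shown to outperform the Lempel--Ziv algorithm on some sequences \cite{amm,mmp}, to compress a normal sequence nondeterministically \cite{bch} and deterministically \cite{cp}, and to improve prediction \cite{cfbm}. Those results concern specially constructed sequences.

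We prove formulas that hold for every sequence $S$. Let $[S]$ be the set of sequences obtained from $S$ by insertions and deletions of density zero. Our first result is
\[
\dPD([S])=H(S).
\]
Thus every advantage of a deterministic stack over finite-state gambling can be removed by density-zero edits. This holds whatever synchronization information $S$ contains, and even for gamblers that make unboundedly many stack moves between characters. The edits depend on the gambler. We find one edited sequence that defeats all gamblers in two cases: for strong dimension and arbitrary $S$, and for dimension and normal $S$. The second case shows that the marker lemma of \cite{dn} fails for pushdown dimension.

Helpful edits lead to a different quantity, the \emph{nested entropy rate} $N(S)$, whose definition involves no machine. We prove that
\[
\liminf_{T\to S}\dPD(T)=N(S)=\dRPD(S)=\dRPD([S]).
\]
Here $T\to S$ means that the density of edits tends to zero, and $\dRPD$ is defined by the expected capital of randomized pushdown gamblers. So a vanishing rate of markers is worth exactly as much as randomization, and randomized gamblers keep their whole advantage under density-zero edits.

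Changes of small density have been studied for constructive dimension \cite{gmsw,ps}. Our result on normal sequences has the same form as the theorem of Greenberg, Miller, Shen and Westrick \cite{gmsw} that sequences of constructive dimension 1 are density-zero changes of random sequences. The proof of the first formula averages a cost function to obtain a stationary limit, a method borrowed from first-passage percolation \cite{hoffman,dh}. The proof of the second cuts a computation tree into small pieces, an idea that goes back to \cite{lsh}.

Sections \ref{prelim} and \ref{dimension} define the entropy rates and the dimensions. Section \ref{results} states the results, Section \ref{conclusion} lists what remains open, and the proofs follow in the appendix.

\section{Preliminaries}\label{prelim}

Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. Logarithms have base 2, $\lambda$ is the empty string, and $\overline w$ is the reversal of $w$. Characters $i$ through $j$ of $S$ form $S[i..j]$, and $S_n=S[1..n]$. A sequence is \emph{normal} if each string $w$ occurs in it with limiting frequency $|\Sigma|^{-|w|}$. Equivalently, for each $l$ its consecutive disjoint blocks of length $l$ are equidistributed \cite{kn}.

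Let $\ed(x,y)$ be the least number of single-character insertions and deletions that turn $x$ into $y$. For $S,T\in\Sigma^\infty$ put
\[
\dist(S,T)=\limsup_{n\to\infty}\frac{\ed(S_n,T_n)}n,\qquad [S]=\{T\in\Sigma^\infty:\dist(S,T)=0\}.
\]
We write $\liminf_{T\to S}f(T)$ for $\lim_{\epsilon\to0}\inf\{f(T):\dist(S,T)<\epsilon\}$.

Let $h_l(x)$ be the Shannon entropy of the frequency distribution of the length-$l$ substrings of $x$. The \emph{block entropy rate} is
\[
H(S)=\lim_{l\to\infty}\liminf_{n\to\infty}\frac{h_l(S_n)}{l\log|\Sigma|},
\]
and $\widehat H(S)$ is defined with $\limsup$ in place of $\liminf$. An edit affects $O(l)$ substrings of length $l$, so both rates are constant on $[S]$.

\begin{definition}[nested entropy rate]
Insert properly nested pairs of brackets into a string $x$. The \emph{phrase} of a pair is the string of characters enclosed by that pair and by no pair inside it. The bracketing is a \emph{nested $l$-parsing} if all phrases have length between $l$ and $2l$, and fewer than $l$ characters lie outside all brackets. If the phrases are $u_1,\dots,u_m$, its \emph{cost} is
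\[
\sum_{i=1}^m\log\frac{m}{|\{j:u_j=u_i\}|}=\min_\nu\sum_{i=1}^m\log\frac1{\nu(u_i)},
\]
where $\nu$ ranges over probability distributions on strings. Let $\nest_l(x)$ be the least cost of a nested $l$-parsing of $x$, and put
\[
N_l(S)=\liminf_{n\to\infty}\frac{\nest_l(S_n)}{n\log|\Sigma|},\qquad N(S)=\lim_{l\to\infty}N_l(S).
\]
\end{definition}

For example, the phrases of $(01(1001)10)$ are $0110$ and $1001$. The existence of the last limit is part of Theorem \ref{main}.

\section{Dimension}\label{dimension}

\subsection{Pushdown gamblers}

We use the model of \cite{dn}. A \emph{pushdown gambler} (PDG) is a deterministic pushdown automaton with state set $Q$, stack alphabet $\Gamma$, and a bottom symbol $z$ that is never removed. It may make $\lambda$-transitions. We call an element $(q,a)$ of $Q\times\Gamma$ a \emph{pair}. Each pair carries a rational probability distribution $\beta(q,a)$ on $\Sigma$, which divides the capital among the possible next characters when $q$ is the state and $a$ is on top. A \emph{finite-state gambler} is a PDG that ignores its stack.

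Let $p_P(x)$ be the product of the fractions that $P$ bets on the successive characters of $x$, or 0 if $P$ cannot read $x$. The capital of $P$ after $x$ is $|\Sigma|^{|x|}p_P(x)$.

Call a PDG \emph{reduced} if all its bets are positive and each pair is of one of two kinds. A \emph{silent} pair pops the top symbol without reading. A \emph{reading} pair has a transition for every character, and each such transition replaces the top symbol by at most two symbols.

\begin{lemma}\label{reduced}
For every PDG $P$ and $\epsilon>0$ there is a reduced PDG $P'$ with $p_{P'}(x)\ge2^{-\epsilon|x|}p_P(x)$ for all $x$.
\end{lemma}

A \emph{configuration} $c$ of a reduced PDG consists of a state and a stack, whose height we denote by $|c|$. It is \emph{complete} if the stack has $z$ at the bottom. The \emph{run} from $c$ on $y$ reads $y$ and then makes all available silent moves. It stops early if the stack empties. We write $p_c(y)$ for the product of its bets, or 0 if it does not read all of $y$, and $m_c(y)$ for its number of moves. If $c$ is complete, then $m_c(y)\le2|y|+|c|-1$. We say that $u$ \emph{leads} from $c$ to $c'$ if some sequence of moves from $c$ reads exactly $u$ and ends in $c'$.

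\subsection{Dimension of sequences and sets}

A gambler $P$ \emph{$s$-succeeds} on $T$ if $|\Sigma|^{sn}p_P(T_n)$ is unbounded. The \emph{pushdown dimension} of a nonempty set $\mathcal S\subseteq\Sigma^\infty$ is the infimum of those $s$ for which one PDG $s$-succeeds on every member of $\mathcal S$. Equivalently,
\[
\dPD(\mathcal S)=\inf_P\ \sup_{T\in\mathcal S}\ \liminf_{n\to\infty}\frac{-\log p_P(T_n)}{n\log|\Sigma|}.
\]
We call $-\log p_P(x)$ the \emph{loss} on $x$, and write $\dPD(S)$ for $\dPD(\{S\})$. Replacing $\liminf$ by $\limsup$ defines the \emph{strong} dimension $\DPD$. By Lemma \ref{reduced}, reduced gamblers suffice in both definitions. Finite-state gamblers give $\dFS$ and $\DFS$.

\begin{lemma}[\cite{zl,fsd,bhv,ahlm}]\label{fs}
For every $S$, $\dFS(S)=H(S)$ and $\DFS(S)=\widehat H(S)$. Moreover, $H(S)=1$ if and only if $S$ is normal.
\end{lemma}

\subsection{Randomized pushdown dimension}

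A \emph{randomized} PDG rolls a fair die, with a fixed number of faces, each time it reads a character. The transition on that character may depend on the outcome. We let $p_P(x)$ be the expectation of the product of the bets, and define $\dRPD$ by the formula above. The gambler is therefore judged by its expected capital, as finite automata are in \cite{bcg}, and not by its capital on a typical run.

\section{Block entropy versus nested entropy}\label{results}

\subsection{Hostile edits and block entropy}

Fix a reduced PDG whose bets are all at least $2^{-B}$, and constants $0<\kappa\le1$ and $C\ge B+3$. An adversary replaces a string $x$ by a string $y$ and pays $C$ per edit. The gambler receives $\log p_c(y)$ and pays $\kappa$ per move. For complete configurations $c$, define
\[
U(c,x)=\min_{y\in\Sigma^*}\bigl\{C\ed(x,y)+\log p_c(y)-\kappa m_c(y)\bigr\},\qquad V(x)=\sup_cU(c,x).
\]
Since $|y|\le|x|+\ed(x,y)$, the minimum exists and $-(B+2)|x|\le V(x)\le0$. Editing $x$ and then $x'$ shows that $V(xx')\le V(x)+V(x')$.

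In the definition of $V$, the stack is chosen with full knowledge of $x$. The central lemma says that this knowledge has no value against the adversary.

\begin{lemma}\label{ergodic}
Let $X$ be a stationary ergodic process over $\Sigma$ with entropy rate $h$ bits per character. Then $\lim_{n\to\infty}\frac1n\E V(X[1..n])\le-h$.
\end{lemma}

A variational principle turns this into a statement about all strings.

\begin{lemma}\label{block}
For every $\epsilon>0$ and all large $M$ there is a positive probability distribution $\nu$ on $\Sigma^M$ with the following property. For every complete $c$ and every $x\in\Sigma^M$, some $y$ satisfies
\[
C\ed(x,y)+\log p_c(y)-\kappa m_c(y)\le\log\nu(x)+\epsilon M.
\]
\end{lemma}

\begin{lemma}\label{hostile}
For every $S$, $\dPD([S])=H(S)$, and some $T\in[S]$ has $\DPD(T)=\widehat H(S)$.
\end{lemma}

\subsection{Markers, randomization, and nested entropy}

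Die rolls and edits can both be treated as hidden parts of a gambler's input. The next lemma bounds what such hidden input can achieve.

\begin{lemma}\label{cut}
Let $P$ be a reduced PDG over an alphabet $\Delta$, and extend a map $\pi:\Delta\to\Sigma\cup\{\lambda\}$ to strings. There is a constant $K_P$ such that, for all $n\ge l\ge4$ and $x\in\Sigma^*$,
\[
\sum_{w\in\Delta^n,\ \pi(w)=x}p_P(w)\le2^{-\nest_l(x)+K_Pn(\log l)/l}.
\]
\end{lemma}

\begin{lemma}\label{lower}
Both $\dRPD(S)$ and $\liminf_{T\to S}\dPD(T)$ are at least $\limsup_lN_l(S)$.
\end{lemma}

Conversely, a gambler can guess a good parsing, or be told one by markers.

\begin{lemma}\label{upper}
Let $l\ge16$ and $r=\lfloor\sqrt l\rfloor$. Then $\dRPD([S])\le N_l(S)+O((\log l)/l)$. Moreover, inserting three suitable characters of $\Sigma$ before every $r$ characters of $S$ gives a sequence $T$ with $\dPD(T)\le N_l(S)+O((\log r)/r)$. The constants depend only on $\Sigma$.
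\end{lemma}

\subsection{Normal sequences}

\begin{lemma}\label{normal}
Every normal sequence differs on a density-zero set of positions from a sequence of pushdown dimension 1.
\end{lemma}

Doty and Nichols proved that inserting a new character at nondecreasing, unbounded gaps preserves finite-state dimension \cite[Lemma 4.3]{dn}. Such markers can halve pushdown dimension.

\begin{corollary}\label{marker}
There is a normal $T\in\Sigma^\infty$, and a sequence $T'$ obtained from it by inserting a character $\#\notin\Sigma$ at nondecreasing, unbounded gaps, such that $\dPD(T)>0$ and $\dPD(T')\le\frac12\dPD(T)$. Both dimensions are taken over $\Sigma\cup\{\#\}$.
\end{corollary}

\subsection{The characterization}

Lemmas \ref{fs}, \ref{hostile}, \ref{lower}, \ref{upper} and \ref{normal} together give the main theorem.

\begin{theorem}\label{main}
Let $S\in\Sigma^\infty$.
\begin{enumerate}
\item $\dPD([S])=H(S)=\dFS(S)$, and $\max_{T\in[S]}\DPD(T)=\widehat H(S)=\DFS(S)$.
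\item The limit $N(S)$ exists, and $\liminf_{T\to S}\dPD(T)=\dRPD(S)=\dRPD([S])=N(S)$.
\item $S$ is normal if and only if it differs on a density-zero set of positions from a sequence of pushdown dimension 1.
\end{enumerate}
\end{theorem}

For instance, the marked sequence $C'$ of \cite{dn} has $\dFS(C')=d$ and $\dPD(C')\le d/2$. Hence $\dPD([C'])=d$, while $\dRPD([C'])\le d/2$.

\section{Conclusion}\label{conclusion}

The pushdown dimension of a sequence lies between its nested and block entropy rates. Markers of arbitrarily small density bring it arbitrarily close to the first. Requiring the gambler to tolerate density-zero edits raises it to the second.

For general $S$, our adversary attacks one gambler at a time. This suffices for strong dimension, where each gambler need only be defeated infinitely often.

\begin{question}
Does every $S$ have some $T\in[S]$ with $\dPD(T)=\dFS(S)$?
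\end{question}

The markers of Lemma \ref{upper} have small but positive density, and the gambler grows as that density shrinks.

\begin{question}
For which $S$ is there some $T\in[S]$ with $\dPD(T)=N(S)$?
\end{question}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{reduced}]
Follow the $\lambda$-transitions from a pair $(q,a)$, regarded as a configuration of height one. If they empty the stack, make the pair silent. If they stop first, merge them with the next reading transition and copy its bets. If they never stop, or a needed transition is undefined, pass to a new state that bets evenly and leaves the stack alone.

Let $k$ bound the length of the strings now pushed. Take as stack symbols the nonempty strings of length at most $k$, keeping the bottom $z$ in a cell of its own. Silent moves either remove the whole top cell or reach a reading pair inside it. In the second case, replace the cell by the pushed string and the remainder of the cell, omitting empty strings. Finally, mix each bet with a small rational multiple of the uniform distribution.
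\end{proof}

\begin{proof}[Proof of Lemma \ref{ergodic}]
Call the limit $v$, and suppose that $h+v=4\gamma>0$. We will view $U$ as a function of stack depth and input position, and pass to a stationary limit. There $U$ has asymptotic slopes, which are independent of the input. The actual run of the gambler will then gain more than these slopes allow.

The triangle inequality gives
\begin{equation}\label{lip}
|U(c,x)-U(c,x')|\le C\ed(x,x').
\end{equation}
Suppose that $u$ leads from $c$ to $c'$, and $D=|c|-|c'|\ge0$. This takes at least $D$ moves. Considering only strings $y$ that begin with $u$, and then using \eqref{lip}, gives
\begin{align}
U(c,ux)&\le\log p_c(u)-\kappa D+U(c',x),\label{free}\\
U(c,x)&\le C|u|-\kappa D+U(c',x).\label{paid}
\end{align}
Let $\mu$ be the law of $X$. For any fixed configuration $c$, even one with an infinite stack, $\sum_{|u|=n}p_c(u)\le1$. Hence $p_c(X[1..n])\ge n^2\mu(X[1..n])$ has probability at most $n^{-2}$. By the Borel--Cantelli lemma and the Shannon--McMillan--Breiman theorem,
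\begin{equation}\label{smb}
\limsup_{n\to\infty}\tfrac1n\log p_c(X[1..n])\le-h\quad\text{almost surely.}
\end{equation}

Call a pair \emph{absorbing} if, with positive probability, the run from that pair on $X$ never empties the stack. Write $(q,a)\to q'$ if some string leads from $(q,a)$ to $(q',\lambda)$. Choose $K\ge1$ so that such a string can always be taken of length at most $K$, and put $A=CK$. Fix $0<\eta<\kappa$ with $\eta C/(\kappa-\eta)<\gamma/2$.

\medskip\noindent\emph{Step 1: a nearly optimal stack.}
For integers $g$ and $m\ge2g$, and complete $c$, put
\[
\Phi(c,j)=U(c,X[j+1..m]),\qquad\Psi(c)=\frac1g\sum_{j=0}^{g-1}\Phi(c,j).
\]
We claim that for every $n$ there are $g\ge n^2$, $m\ge2g$, a realization of $X$, and a complete $c_0$ such that:
\begin{enumerate}
\item[(i)] each string $w$ with $|w|\le n$ has frequency within $1/n$ of $\mu(w)$ among the starting positions $1,\dots,g$;
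\item[(ii)] $\Psi(c)\le\Psi(c_0)+\gamma$ for all complete $c$;
\item[(iii)] $\Phi(c_0,g)-\Phi(c_0,0)\le(h-\gamma)g$;
\item[(iv)] $\Psi(c)<\Psi(c_0)-An$ whenever the top pair of $c$ is absorbing.
\end{enumerate}

Let $F_m=\sup_c\Psi(c)$, and define $F'_m$ in the same way with $j$ running from 1 to $g$. Then $F'_m$ has the law of $F_{m-1}$. By \eqref{lip}, $|F'_m-F_m|\le C$ and $|F_m-V(X[1..m])|\le Cg$. For fixed $g$, Kingman's subadditive ergodic theorem gives $F_m/m\to v$ almost surely and in mean. Thus $\E(F'_m-F_m)\le-v+\gamma=h-3\gamma$ for infinitely many $m$. For these $m$,
\[
\Pr(F'_m-F_m\le h-2\gamma)\ge\gamma/(C+h).
\]
On this event, any $c_0$ with $\Psi(c_0)\ge F_m-\gamma$ satisfies (ii) and (iii).

By ergodicity, the following holds with probability tending to 1 as $g\to\infty$: (i) is true, and for each absorbing pair there is a $j<g$ such that the run from that pair on $X[j+1..]$ never empties the stack. For this $j$, the value $p_c(X[j+1..m])$ is the same for all $c$ with that top pair. By \eqref{lip} and \eqref{smb}, all these $c$ satisfy $\Psi(c)\le-hm+o(m)$, uniformly in $c$. Since $v>-h$, taking first $g$ and then $m$ large proves the claim.

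\medskip\noindent\emph{Step 2: a path down the stack.}
Write $c_0=(q_0,a_0a_1\cdots)$, with the top symbol first. The \emph{node} $(i,q)$, in \emph{layer} $i$, is the configuration $(q,a_ia_{i+1}\cdots)$. Draw an edge from $(i,q)$ to $(i+1,q')$ when $(q,a_i)\to q'$. By \eqref{paid}, following an edge lowers $\Phi(\cdot,j)$ by at most $A$. By (iv), no node reachable from $c_0$ in a layer at most $n$ has an absorbing top pair. In particular, each such node has an outgoing edge.

For such a node $c$, the function $j\mapsto\Phi(c,j)-\Phi(c_0,j)+An$ is nonnegative and $2C$-Lipschitz. By (ii), its average over $0\le j<g$ is at most $An+\gamma$. Its maximum over $0\le j\le g$ is therefore $O(\sqrt{ng})$. With (iii), this gives
\begin{equation}\label{slope}
\bigl(\Phi(c,g)-\Phi(c,0)\bigr)/g\le h-\gamma+O(n^{-1/2}).
\end{equation}

Consider only layers $0,\dots,n$, and put $\Theta(i,q)=\Psi(i,q)-\eta i$. A node is a \emph{peak} if no node reachable from it has larger $\Theta$. Starting at $c_0$, travel to a reachable node that maximizes $\Theta$. It is a peak. If its layer is below $n$, follow one more edge and repeat. This gives a path $c_i=(i,q_i)$, $0\le i\le n$. Each round lowers $\Theta$ by at most $A+\eta$, while $\Theta(c_n)\le\Theta(c_0)+\gamma-\eta n$. So at least $(\eta n-\gamma)/(A+\eta)$ of the nodes $c_0,\dots,c_{n-1}$ are peaks.

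Suppose that $c$ is a peak, and $c'$ is reachable from it and lies $D$ layers deeper. Then $\Psi(c')-\Psi(c)\le\eta D$. Averaging \eqref{paid} over $j$ shows that every string leading from $c$ to $c'$ has length at least $(\kappa-\eta)D/C$.

\medskip\noindent\emph{Step 3: a stationary limit.}
Keep the realization from Step 1 fixed. Choose $I\in\{0,\dots,n-1\}$ and $J\in\{0,\dots,g-1\}$ uniformly and independently, and record
\begin{align*}
Y_i&=(a_{I+i},\ q_{I+i},\ \text{whether $c_{I+i}$ is a peak}),& X'[j]&=X[J+j],\\
W(i,q,j)&=\Phi((I+i,q),J+j)-\Phi(c_I,J),&\varphi(i,j)&=W(i,q_{I+i},j).
\end{align*}
Here $i,j\ge0$, except that $X'$ starts at $j=1$. Entries with $I+i>n$ or $J+j>m$ receive a default value. For fixed $i,j$, this happens with probability tending to 0.

Regard $W$ as taking values in the compact space $[-\infty,\infty]$. The entries of $\varphi$ are tight in $\mathbb R$, because $|\varphi(0,1)|\le C$, $\varphi(1,0)\ge-A$, and $\E\varphi(1,0)\le\gamma/n$. So the joint law converges weakly along a subsequence of $n$. From now on, the same letters denote the limit.

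Increasing $I$ or $J$ by one changes its law by $o(1)$ in total variation. The limit is therefore invariant under two commuting shifts:
\begin{itemize}
\item $\sigma_1$ shifts $Y$, fixes $X'$, and replaces $W(i,q,j)$ by $W(i+1,q,j)-\varphi(1,0)$;
\item $\sigma_2$ shifts $X'$, fixes $Y$, and replaces $W(i,q,j)$ by $W(i,q,j+1)-\varphi(0,1)$.
\end{itemize}
The sequence $Y$ determines a configuration $e$ with an infinite stack, and a graph of nodes as in Step 2. Let $\mathcal P$ be the event that $Y_0$ records a peak. The limit has the following properties, almost surely where appropriate.
\begin{enumerate}
\item[(a)] $X'$ has law $\mu$, $\Pr(\mathcal P)>0$, and $\varphi(1,0)$ is integrable. Also $W(i,q,j)\le W(i,q,j')+C|j-j'|$.
\item[(b)] $\E[\varphi(0,1)\mid Y]\le h-\gamma$.
\item[(c)] No node reachable from $e$ has an absorbing top pair. If $X'[1..t]$ leads from $e$ to $(D,q)$, then $W(D,q,t)\ge-\log p_e(X'[1..t])$.
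\item[(d)] On $\mathcal P$, every node $(D,q)$ reachable from $e$ satisfies $W(D,q,0)\ge-AD$ and $\E[W(D,q,0)\mid Y]\le\eta D$. In particular, $W(D,q,0)$ is finite. Every string leading from $e$ to this node has length at least $(\kappa-\eta)D/C$.
\end{enumerate}
Indeed, the pointwise assertions follow from \eqref{lip}, \eqref{free} and Step 2, and are closed conditions on finitely many coordinates. The law of $X'$ comes from (i), and $\Pr(\mathcal P)>0$ from the count of peaks. Before the limit, $Y$ is a function of $I$. So the bounds on conditional expectations follow from \eqref{slope} and the peak inequality by testing against cylinder events of $Y$. These bounds, and integrability, pass to the limit by Fatou's lemma, since the variables are bounded below.

\medskip\noindent\emph{Step 4: the contradiction.}
By Birkhoff's theorem, the limits
\[
\alpha=\lim_{j\to\infty}\varphi(0,j)/j,\qquad\rho=\lim_{i\to\infty}\varphi(i,0)/i
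\]
exist almost surely and in $L^1$. Both are $\sigma_2$-invariant; for $\rho$ this follows from the Lipschitz bound in (a). Also $\alpha$ is $\sigma_1$-invariant, since $\varphi(1,j)-\varphi(0,j)$ is stationary in $j$ and hence is $o(j)$ in probability. By (b) and (d),
\begin{equation}\label{means}
\E[\alpha\mid Y]\le h-\gamma,\qquad\E[\rho\mid Y]\le\eta\quad\text{on }\mathcal P.
\end{equation}
An ergodic process is independent of every invariant event, as one sees by averaging the indicator of a cylinder over shifts. Thus $X'$ is independent of $(Y,\alpha,\rho)$.

On the $\sigma_2$-invariant event that $W(0,q,0)$ is finite, the sequence $W(0,q,j)-\varphi(0,j)$ is stationary and has bounded increments. Divided by $j$, it converges almost surely by Birkhoff's theorem, and the limit is 0 by stationarity. Therefore
\[
R=\sup\bigl\{W(0,q,j)-(\alpha+\gamma/2)j:\ j\ge0,\ q\in Q,\ W(0,q,0)\text{ finite}\bigr\}
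\]
is finite almost surely. The variables $R_D=R\circ\sigma_1^D$ all have the same law. Restrict $D$ to a deterministic subsequence along which $R_D/D\to0$ almost surely.

Now work on $\mathcal P$, and run the gambler from $e$ on $X'$. By (c) and stationarity, it almost surely reaches every layer $D$. Say that it first does so at the node $(D,q)$, after reading $\tau_D$ characters. By (d), $D/\tau_D\le C/(\kappa-\eta)$ and $W(D,q,0)$ is finite. Since $e$ is independent of $X'$, \eqref{smb} applies, and (c) gives
\[
(h-o(1))\tau_D\le W(D,q,\tau_D)\le\varphi(D,0)+(\alpha+\gamma/2)\tau_D+R_D.
\]
Let $\zeta=\limsup D/\tau_D$. Dividing by $\tau_D$ yields $h\le\zeta\rho+\alpha+\gamma/2$. But $\zeta$ is a nonnegative function of $(X',Y)$. Conditioning on $(X',Y)$, and using independence and \eqref{means}, we obtain on $\mathcal P$
\[
h\le\frac{\eta C}{\kappa-\eta}+(h-\gamma)+\frac\gamma2<h.
\]
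This is impossible, since $\Pr(\mathcal P)>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
We use the subadditive variational principle \cite{cfh} on the full shift. It states that if $V(xx')\le V(x)+V(x')$ for all $x,x'$, then
\[
\lim_{M\to\infty}\frac1M\log\sum_{x\in\Sigma^M}2^{V(x)}=\sup_X\Bigl(h(X)+\lim_{n\to\infty}\frac1n\E V(X[1..n])\Bigr),
\]
where $X$ ranges over stationary processes and $h(X)$ is the entropy rate. By ergodic decomposition, ergodic processes suffice. Lemma \ref{ergodic} then shows that the sum is at most $2^{\epsilon M}$ for large $M$. Take $\nu(x)$ proportional to $2^{V(x)}$, and let $y$ attain $U(c,x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hostile}]
We first show that $\dPD([S])\le H(S)$. Let $s>H(S)$. Choose $l$, and lengths $n_k\to\infty$, such that the frequencies of length-$l$ substrings of $S_{n_k}$ converge to a distribution of entropy less than $sl\log|\Sigma|$. This distribution is shift-consistent, so the conditional entropy of its last character given the others is less than $s\log|\Sigma|$. Let a finite-state gambler bet close positive rational approximations of these conditional probabilities. For every $T\in[S]$, the frequencies in $T_{n_k}$ have the same limit, so the gambler $s$-succeeds on $T$.

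We next show that $\dPD([S])\ge H(S)$. Fix a reduced $P$. Apply Lemma \ref{block} with $\kappa=\epsilon=1/k$ and $C=B+2+k$ to obtain $M_k\ge k$ and $\nu_k$, where $M_k$ divides $M_{k+1}$. For $k\ge2$, let $\nu'_k$ be the average of three distributions on $\Sigma^{M_k}$: $\nu_k$, a product of copies of $\nu_{k-1}$, and the uniform distribution.

A finite-state gambler can approximate $\nu'_k$ on consecutive blocks. So we may choose $0=n_1<n_2<\cdots$ as follows. For $k\ge2$, $n_k$ is a multiple of $M_{k+1}$, $n_k\ge k(n_{k-1}+M_k)$, and for every multiple $n\ge n_k$ of $M_k$,
\begin{equation}\label{bench}
\sum_{\text{$M_k$-blocks $x$ of $S_n$}}-\log\nu'_k(x)\ge(H(S)-1/k)\,n\log|\Sigma|.
\end{equation}

Cut $S[n_k+1..n_{k+1}]$ into blocks of length $M_k$. List all the blocks as $x_1,x_2,\dots$, with $x_i$ belonging to stage $k_i$. Replace each $x_i$ in turn by the string $y_i$ that Lemma \ref{block} gives for the current configuration of $P$. Let $e_i=\ed(x_i,y_i)$, and let $m_i$ count the moves on $y_i$. If $x_1\cdots x_t=S_n$, $y=y_1\cdots y_t$, and $e=\sum_{i\le t}e_i$, then
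\[
\sum_{i\le t}(B+2+k_i)e_i+\log p_P(y)-\sum_{i\le t}\frac{m_i}{k_i}\le\sum_{i\le t}\log\nu_{k_i}(x_i)+o(n).
\]
We have $\log p_P(y)\ge-B(n+e)$ and $\sum m_i\le2(n+e)$. Hence $\sum k_ie_i=O(n)$, so $e=o(n)$ and $\sum m_i/k_i=o(n)$. It follows that $T=y_1y_2\cdots$ lies in $[S]$, and that
\[
-\log p_P(y)\ge\sum_{i\le t}-\log\nu_{k_i}(x_i)-o(n).
\]
For $n_k\le n\le n_{k+1}$, the left side of \eqref{bench} exceeds the last sum by at most $n_{k-1}\log|\Sigma|+2n/M_k=o(n)$. So the loss on $y$ is at least $(H(S)-o(1))|y|\log|\Sigma|$. Consecutive prefixes $y$ differ in length by $o(n)$, and loss is nondecreasing, so the same bound holds for all prefixes of $T$.

For strong dimension, list the reduced gamblers as $P_1,P_2,\dots$, each infinitely often, with constants $B_k$. Apply Lemma \ref{block} to $P_k$ with $\kappa=\epsilon=1/k$ and $C=(k+1)(B_k+2)$, obtaining new $M_k$ and $\nu_k$. Suppose that $S_{n_k}$ has been replaced by $y$, where $M_k$ divides $n_k$. In stage $k$, edit the following blocks against $P_k$, starting from its configuration after $y$. That configuration has height at most $|y|+1$. Summing as above shows that this stage makes at most $(2n+|y|)/k$ edits up to a block boundary $n$.

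End the stage at a multiple $n_{k+1}\ge k(n_k+|y|+M_{k+1})$ of $M_kM_{k+1}$ for which the blocks of the stage satisfy
\[
\sum-\log\nu_k(x_i)\ge(\widehat H(S)-1/k)\,n_{k+1}\log|\Sigma|.
\]
Such a point exists because $\DFS(S)=\widehat H(S)$. The total number of edits up to a block boundary $n$ of stage $k$ is then $O(n/k)$, with an absolute constant. So the resulting sequence $T$ lies in $[S]$. At the end of stage $k$, the loss of $P_k$ is at least $(\widehat H(S)-O(1/k))n_{k+1}\log|\Sigma|$. Therefore $\widehat H(S)\le\DPD(T)\le\DFS(T)=\widehat H(S)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cut}]
The run on $w$ has at most $2n$ moves. They form a binary tree, in which the children of a move are the moves that next act on the symbols it wrote. Each subtree is an interval of consecutive moves. Give a move weight 1 if it reads a character not erased by $\pi$, and weight 0 otherwise.

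Repeatedly remove a minimal subtree whose remaining weight is at least $l$. Each removed \emph{piece} has weight less than $2l$, and the final remainder has weight less than $l$. Placing brackets around the interval spanned by each of these subtrees gives a bracketing of the moves, and a nested $l$-parsing of $x$ with phrases $u_1,\dots,u_m$, where $m\le n/l$. Call these two bracketings the \emph{skeleton} of $w$. For fixed $x$, there are $2^{O(n(\log l)/l)}$ skeletons.

Consider the following experiment. Start $P$ from a uniformly random pair. While the stack is nonempty, do one of three things:
\begin{itemize}
\item with probability $1/l$, halt;
\item with probability $1/l$, pop the top symbol and enter a uniformly random state;
\item otherwise make the next move of $P$, drawing any character it reads from its own bet.
\end{itemize}
Let $\nu$ be the law of the image under $\pi$ of the string drawn.

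Each piece, and the remainder if it is nonempty, is reproduced by a history of this experiment. The second option skips a subtree removed earlier, and the first is used if necessary after the last move. The product of the probabilities of these histories is at least
\[
p_P(w)\,(1-2/l)^{2n}\,(l|Q||\Gamma|)^{-(m+1)}(l|Q|)^{-m}=p_P(w)\,2^{-O(n(\log l)/l)}.
\]
The skeleton and the histories determine $w$. Summing over the histories for a fixed skeleton gives at most $\prod_i\nu(u_i)\le2^{-\nest_l(x)}$. Summing over skeletons finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
A randomized PDG with an $f$-sided die can be viewed as a PDG over $\Sigma\times\{1,\dots,f\}$ that splits each bet evenly among the faces. Let $\pi$ forget the face. The expected product of the bets on $S_n$ is the sum in Lemma \ref{cut}, with $x=S_n$. Apply Lemmas \ref{reduced} and \ref{cut}, and let first $n$ and then $l$ tend to infinity. This gives $\dRPD(S)\ge\limsup_lN_l(S)$.

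Now let $\dist(S,T)<\epsilon\le1/4$, with $\epsilon$ rational, and let $P$ be reduced. For large $n$, an alignment of $S_n$ and $T_n$ is a string $w$ of length at most $2n$ over $\{\text{both},\ T\text{ only},\ S\text{ only}\}\times\Sigma$, with at most $\epsilon n$ characters of the last two kinds. Define a reduced $P'$ that simulates $P$ on the first two kinds and ignores the third. When $P$ bets $\beta(a)$ on $a$, $P'$ bets $(1-2\epsilon)\beta(a)$, $\epsilon\beta(a)$ and $\epsilon/|\Sigma|$ on its three versions. Then
\[
p_{P'}(w)\ge p_P(T_n)\,(1-2\epsilon)^n(\epsilon/|\Sigma|)^{\epsilon n}.
\]
Apply Lemma \ref{cut} to $P'$, with the map $\pi$ that recovers $S_n$ from $w$. Taking limits as before gives $\limsup_lN_l(S)\le\dPD(T)+O(\epsilon\log(1/\epsilon))$, with a constant that depends only on $\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
Choose lengths $n_k\ge kn_{k-1}$, and optimal nested $l$-parsings of $S_{n_k}$, that realize $N_l(S)$. Passing to a subsequence, assume that the number of occurrences of each phrase, divided by $n_k$, converges. Then some positive rational distribution $\nu$ on the strings of lengths $l$ through $2l$ satisfies
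\[
\sum_i-\log\nu(u_i)\le(N_l(S)+1/l)\,n_k\log|\Sigma|
\]
for the phrases $u_i$ of the $k$th parsing, for all large $k$.

Consider a gambler that receives one of five instructions before each character. The instruction \emph{skip} makes it bet evenly and ignore the character. The other four say that the character belongs to a phrase, and whether it is first and whether it is last in that phrase. The gambler keeps one stack symbol for each unfinished phrase, holding the prefix read so far. After the prefix $v$, it bets on $a$ in proportion to the $\nu$-probability of beginning with $va$. Impossible instructions are treated as skips. Since phrases are nested, the current phrase is always on top. The bets on a phrase $u$ have product at least $\nu(u)$.

A randomized gambler skips the first character and uses its die to guess the later instructions. It chooses ``neither first nor last'' with probability $1-4/l$, and each other instruction with probability $1/l$. Given $T\in[S]$, align $T_{n_k}$ with $S_{n_k}$ using $o(n_k)$ edits. One sequence of guesses follows every phrase whose characters all survive in $T[2..n_k]$, and skips the other $o(n_k)$ characters. It makes at most $2n_k/l+o(n_k)$ guesses of probability $1/l$, so it has probability at least $2^{-O(n_k(\log l)/l)}$. The gambler does not depend on $T$, which proves the first bound.

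For the second, cut $S$ into chunks of length $r$. \emph{Keep} a chunk if, for some $k$, it lies within positions $n_{k-1}+1,\dots,n_k$ and within one phrase of the $k$th parsing. Trim each phrase of that parsing to its kept chunks in this range, and discard it if none remain. There are at most $2n_k/l$ brackets, so for large $k$ all but $O(n_k/r)$ of the first $n_k$ characters belong to these trimmed phrases.

Let $\nu'$ be the law obtained from $\nu$ by deleting each character independently with probability $1/r$. If $u'$ is $u$ with $d$ characters deleted, then $\nu'(u')\ge\nu(u)r^{-d}(1-1/r)^{|u|}$. So using $\nu'$ on the trimmed phrases adds $O(n_k(\log r)/r)$ to the loss.

Before each chunk, insert three characters that say whether to skip it and, if not, whether it is first and whether it is last in its trimmed phrase. A deterministic gambler bets evenly on these characters and follows them, using $\nu'$. Its loss up to the position corresponding to $n_k$ is at most $(N_l(S)+O((\log r)/r))n_k\log|\Sigma|+o(n_k)$.
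\end{proof}

\begin{proof}[Proof of Lemma \ref{normal}]
Let $S$ be normal and $P$ reduced. For a configuration $c$, let $\xi(c)$ be the probability that uniformly random input eventually empties its stack. A \emph{$b$-seal} is a configuration of height at most $b$ with $\xi\le1/2$. We will use sparse noise to stop the gambler from popping many seals, and then show that it cannot pop much old information without doing so.

\medskip\noindent\emph{Step 1: noise in one window.}
Scan the run from a complete $c$ on a string $y$. At the first moment when the state and some top segment of the stack form a $b$-seal, select the shortest such seal. Wait until that segment has been emptied, and resume the scan. Let $R(c,y)$ count the selections. Silent moves alone cannot empty a seal, so $R(c,y)\le|y|+1$.

Let $L=k^3$ and $x\in\Sigma^L$. Independently for each $0\le t<L$, start a \emph{burst} at $t$ with probability $k^{-2}$. It covers positions $t+1,\dots,\min(t+k,L)$. Form $y$ by replacing each covered character of $x$ with an independent uniform character. The expected number of changes is at most $L/k$.

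Suppose that a seal is selected after $t\le L-k$ characters. With conditional probability at least $1/(2k^2)$, a burst starts at $t$ and $y[t+1..t+k]$ does not empty the seal. In that case, either this is the last selection or $t$ is \emph{late}: a burst starts at $t$, and some $b$-seal is emptied by $y[t+1..L]$ but not by $y[t+1..t+k]$. Thus
\[
\sup_c\E R(c,y)\le k+2k^2\bigl(1+\E[\text{number of late }t]\bigr).
\]
If $x$ is uniform, then $y$ is uniform and independent of the burst positions. There are finitely many $b$-seals, and the probability that one is emptied, but only after more than $k$ characters, tends to 0. So each $t$ is late with probability $o(k^{-2})$. Consequently the average of $\sup_c\E R(c,y)/(L+1)$ over $x$ tends to 0 as $k\to\infty$.

For rational $\delta>0$, call $y\in\Sigma^L$ \emph{$\delta$-bad} if $p_c(y)\ge(2|\Gamma|)^{\delta L}|\Sigma|^{-L}$ for some $c$ of height at most $\delta L+1$. A union bound over $c$ shows that the fraction of $\delta$-bad strings also tends to 0.

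\medskip\noindent\emph{Step 2: construction of $T$.}
Enumerate as $s_1,s_2,\dots$ the following \emph{scores}, all with values in $[0,1]$: the fraction of changed characters, $R/(L+1)$ for each $P$ and $b$, and the indicator of being $\delta$-bad for each $P$ and $\delta$. By Step 1 and dominated convergence, the average over $x\in\Sigma^{k^3}$ of
\[
f_k(x)=\sum_j2^{-j}\sup_c\E s_j
\]
is some $\epsilon_k$ tending to 0.

Choose $0=n_1<n_2<\cdots$ with $n_{k+1}\ge2n_k$ and with $k^3$ dividing both $n_k$ and $n_{k+1}$. For $k\ge2$, take $n_k\ge k^4$ so large that, whenever $n\ge n_k$, every string has frequency at most $2|\Sigma|^{-k^3}$ among the consecutive blocks of length $k^3$ of $S_n$. Cut $S[n_k+1..n_{k+1}]$ into \emph{windows} of length $k^3$. Replace each window $x$ in turn by a string $y$ of the same length with $\sum_j2^{-j}s_j\le f_k(x)$. Each score is evaluated at the current configuration of its own gambler. Call the result $T$.

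Weight each window by its length. The sum of the values $f_k(x)$ up to position $n$ is then at most $O(1)+\sum_{k:\,n_k\le n}2\epsilon_k\min(n,n_{k+1})=o(n)$. So every score has weighted sum $o(n)$. In particular, $T$ differs from $S$ on a set of density zero, and $T$ is normal.

\medskip\noindent\emph{Step 3: few old cells are popped.}
Fix $P$ and run it on $T$. A stack cell is \emph{born} when the height rises to its level, and \emph{dies} when the height next falls below that level. At most one cell is born per character. A death is \emph{old} if it occurs in a later window than the birth. We claim that there are $o(n)$ old deaths up to position $n$.

Let $0<\theta\le1$ be a lower bound on every positive probability that uniform input empties a given pair and leaves the gambler in a given state. Fix $\delta>0$. Along a run on uniform input, $\xi$ is a martingale that converges to the indicator that the stack empties. So there is a $t_0\ge1$ for which the following holds with probability at least $1-\delta$: for every pair, the run from that pair either empties the stack within $t_0$ characters, or has $\xi\le\theta/2$ from then on.

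Put $b=\lceil t_0/\delta\rceil$. Call $t$ \emph{exceptional} if the input $T[t+1..t+b]$ exhibits a violation of this property. Since $T$ is normal, exceptional positions have density at most $\delta$.

Suppose that a cell is born at a nonexceptional position $t$. Suppose also that, while it is alive, a second cell is born at $t'$, where $t_0<t'-t\le b$. Just after the second birth, let $(q,av)$ be the state and the stack from the top down to the first cell. Then $|v|\le b$ and $\xi(q,av)\le\theta/2$. If the second cell later dies in state $q'$, then $\theta\,\xi(q',v)\le\xi(q,av)$. So its death exposes the $b$-seal $(q',v)$.

In one window, at most $(b+1)R$ old deaths expose a $b$-seal. Indeed, at each such death the scan either makes a selection, or is waiting on a selected seal that contains the dying cell. By Step 2, there are $o(n)$ such deaths in all.

Divide the positions into consecutive intervals of length $b$. Group the old deaths by window of death and interval of birth. The old cells dying in one window form a top segment of its initial stack. Hence all groups of that window, except possibly the lowest and the highest, remove the last surviving cells of their intervals. There are therefore at most $n/b+o(n)$ groups, each with at most $b$ cells.

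A group with more than $t_0+1$ nonexceptional births contains a death that exposes a $b$-seal, so there are only $o(n)$ such groups. The number of old deaths is thus at most
\[
\delta n+(t_0+1)n/b+o(n)\le3\delta n+o(n).
\]
Since $\delta$ was arbitrary, the claim follows.

\medskip\noindent\emph{Step 4: the loss.}
Fix a rational $\delta>0$. The windows that are $\delta$-bad, or that contain more than $\delta L$ old deaths, have total length $o(n)$. In every other window, the bets depend only on the input, the initial state, and the top $\delta L+1$ cells. The loss there is at least $L(\log|\Sigma|-\delta\log(2|\Gamma|))$. Letting $\delta\to0$ shows that the loss of $P$ on $T_n$ is at least $(1-o(1))n\log|\Sigma|$. Hence $\dPD(T)=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{marker}]
Let $w_i$ list all strings of length $i$ in lexicographic order. The sequence $w_1\overline{w_1}w_2\overline{w_2}\cdots$ is normal \cite{bch,cp}. Let $T$ be the sequence that Lemma \ref{normal} gives for it. Bets on $\#$ are wasted on $T$, so its dimension over $\Sigma\cup\{\#\}$ is $\log|\Sigma|/\log(|\Sigma|+1)$.

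Form $T'$ by inserting $\#$ at the position of each palindrome's center. A gambler pushes characters until it reads $\#$, betting $\epsilon$ on $\#$ and the rest evenly. It then pops one symbol per character, betting $1-\epsilon$ on that symbol and the rest evenly, until it reaches the bottom and starts again. Only $o(n)$ of these predictions fail. At the end of each palindrome, its loss is at most $(\frac12+O(\epsilon))n\log|\Sigma|+o(n)$. Let $\epsilon\to0$.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{amm} P. Albert, E. Mayordomo, and P. Moser. \emph{Bounded pushdown dimension vs Lempel Ziv information density}. arXiv:0704.2386, 2007.

\bibitem{ahlm} K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. \emph{Effective strong dimension in algorithmic information and computational complexity}. SIAM J. Comput. 37, 2007.

\bibitem{bch} V. Becher, O. Carton, and P. A. Heiber. \emph{Normality and automata}. J. Comput. System Sci. 81:1592--1613, 2015.

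\bibitem{bcg} L. Bienvenu, S. Cifuentes, and H. Gimbert. \emph{Characterizing normality via automata and random matrix products}. arXiv:2604.12457, 2026.

\bibitem{bhv} C. Bourke, J. M. Hitchcock, and N. V. Vinodchandran. \emph{Entropy rates and finite-state dimension}. Theoret. Comput. Sci. 349, 2005.

\bibitem{cfh} Y.-L. Cao, D.-J. Feng, and W. Huang. \emph{The thermodynamic formalism for sub-additive potentials}. Discrete Contin. Dyn. Syst. 20:639--657, 2008.

\bibitem{cp} O. Carton and S. Perifel. \emph{Deterministic pushdown automata can compress some normal sequences}. arXiv:2205.00734, 2022.

\bibitem{cfbm} S. Cifuentes, S. Figueira, A. Bendersky, and M. Moroni. \emph{Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences}. arXiv:2612.03834, 2026.

\bibitem{fsd} J. J. Dai, J. I. Lathrop, J. H. Lutz, and E. Mayordomo. \emph{Finite-state dimension}. Theoret. Comput. Sci. 310:1--33, 2004.

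\bibitem{dh} M. Damron and J. Hanson. \emph{Busemann functions and infinite geodesics in two-dimensional first-passage percolation}. Comm. Math. Phys. 325, 2014.

\bibitem{dn} D. Doty and J. Nichols. \emph{Pushdown dimension}. arXiv:cs/0504047, 2005.

\bibitem{gmsw} N. Greenberg, J. S. Miller, A. Shen, and L. B. Westrick. \emph{Dimension 1 sequences are close to randoms}. Theoret. Comput. Sci. 705, 2018.

\bibitem{hoffman} C. Hoffman. \emph{Geodesics in first passage percolation}. Ann. Appl. Probab. 18, 2008.

\bibitem{kn} L. Kuipers and H. Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem{lsh} P. M. Lewis, R. E. Stearns, and J. Hartmanis. \emph{Memory bounds for recognition of context-free and context-sensitive languages}. Symposium on Switching Circuit Theory and Logical Design, 1965.

\bibitem{lutz} J. H. Lutz. \emph{Dimension in complexity classes}. SIAM J. Comput. 32:1236--1259, 2003.

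\bibitem{mmp} E. Mayordomo, P. Moser, and S. Perifel. \emph{Polylog space compression, pushdown compression, and Lempel-Ziv are incomparable}. arXiv:0903.4101, 2009.

\bibitem{ps} G. Posobin and A. Shen. \emph{Random noise increases Kolmogorov complexity and Hausdorff dimension}. arXiv:1808.04626, 2018.

\bibitem{zl} J. Ziv and A. Lempel. \emph{Compression of individual sequences via variable-rate coding}. IEEE Trans. Inform. Theory 24:530--536, 1978.

\end{thebibliography}
\end{document}
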